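# The Size of Feasibility Tests for Solution Existence and Compactness in Nonsmooth Semi-algebraic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a locally Lipschitz semi-algebraic function over a closed unbounded semi-algebraic set in a fixed dimension $n\ge2$. The data are described by at most $L$ integer polynomials of degree and bit size at most $L$. They are accessed only through feasibility tests, that is, existential sentences about function values, subgradients, normals, tangency points and tangency values at infinity. Tests of size $O(\log L)$ decide coercivity and the finiteness of the optimal value. We prove that the size required to decide whether the solution set is non-empty, or non-empty and compact, is $2^{\Theta(\sqrt{\log L})}$. When an oracle answers the tests, a randomized algorithm that never errs decides both properties in expected time $2^{O(\sqrt{\log L})}$. Conversely, two Lipschitz functions on the plane, one with a unique minimizer and one with none, can agree on every test of size at most $2^{c\sqrt{\log L}}$. The same threshold governs the worst-case size of a dual problem without duality gap written in this language.

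**Keywords** Solution existence · Tangency values · Nonsmooth optimization · Semi-algebraic sets · Oracle complexity · Duality

**Mathematics Subject Classification** 90C26 · 90C60 · 49J52 · 14P10

## 1 Introduction

Conditions for a function to attain its infimum on an unbounded set have been drawn from the algebraic form of the data [10], from asymptotic analysis [2, 13] and from tangency varieties [18, 22]. Hung, Chuong and Anh [15] carried the last approach over to locally Lipschitz problems and obtained necessary and sufficient conditions. They asked for schemes that verify these conditions, and for a comparison with asymptotic analysis.

Their conditions are of two logical kinds. A problem that is bounded below is coercive exactly when it has no tangency value at infinity. This says that a certain system is infeasible. The same problem has a solution exactly when *some* feasible value is at most *every* tangency value. This is a comparison with the least tangency value, which is itself an optimal value.

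In linear and integer programming the distinction is immaterial. Optimal values have few digits, and bisection reduces optimization to a few small feasibility problems [12, 17]. A polynomial with a short description, however, can have exponentially many stationary values, and exponentially many digits may be needed to separate them.

We examine the distinction for the problem

$$\inf\{f(x)\mid x\in\Omega\},\tag{P}$$

where $\Omega\subset\mathbb R^n$ is closed, unbounded and semi-algebraic, and $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and semi-algebraic. Inequality constraints are included in $\Omega$. The dimension is fixed, and $L$ bounds the number, degrees and bit sizes of the integer polynomials that describe the data. A *test* asks whether a system of conditions on finitely many points, values, subgradients and tangency values is feasible. Its size is its length, including the description of its constants.

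Enumerating stationary values, or computing their digits, has a cost polynomial in $L$. An analogue of the discrete reduction would have a cost polynomial in $\log L$. This raises three questions:

- Do tests of size polynomial in $\log L$ determine whether (P) has a solution?
- If not, is a cost of a fixed power of $L$ unavoidable?
- How large must a maximization problem be if its optimal value is to equal that of (P)?

For $n\ge2$, the first two answers are negative, and all three questions lead to the same intermediate order, $2^{\Theta(\sqrt{\log L})}$. Theorem 3.1 gives a randomized scheme of this cost for verifying existence and compactness, with the tests answered by an oracle. Theorem 4.1 shows that substantially smaller tests fail, however many are used and however their answers are processed. In particular, no fixed finite family of tests characterizes solution existence. This remains true if the tests may use the asymptotic cone of $\Omega$ and the classical asymptotic function of $f$.

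The closest earlier work concerns explicitly given polynomials. Testing attainment is strongly NP-hard [1], and it can be done by elimination [11]. The problem lies in the second level of the real hierarchy studied in [6, 24], and hence in the counting hierarchy [20]. These results do not say whether attainment reduces to feasibility. Oracle results for the existential theory of the reals and its hierarchy appear in [14, 19]. Our oracle is the optimization problem itself, with bounded semi-algebraic complexity, and we know of no earlier bounds for this model. Our lower bound does not apply to algorithms that read the defining polynomials.

Several tools are borrowed. The algorithm adapts skip lists [23] and universal hashing [7] to the scales of distances between stationary values. The lower bound uses the halving argument familiar from universal trees [16]. It also uses the fact that the lexicographic standard monomials of a finite set depend only on its prefix tree [8, 9].

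Section 2 defines tests and treats coercivity and the finiteness of the optimal value. Section 3 presents the verification scheme, and Sect. 4 proves its sharpness. Section 5 lists open questions.

## 2 Preliminaries and Finiteness of the Optimal Value

We write $\partial f(x)$ for the limiting subdifferential and $N(x;\Omega)$ for the limiting normal cone [21]. The optimal value of (P) is $\inf(P)$, and its solution set is $\mathcal S(P)$. Logarithms have base 2. Implied constants may depend on $n$, except in Example 3.1.

**Definition 2.1** (i) A point $x\in\Omega$ is *stationary* if $0\in\partial f(x)+N(x;\Omega)$. The set of values of $f$ at stationary points is $K(P)$.

(ii) Following [15], the *tangency variety* $\Lambda^\infty(P)$ consists of the points $x\in\Omega$ such that
$$0\in\mu\,\partial f(x)+\lambda x+N(x;\Omega)\quad\text{for some }(\mu,\lambda)\in(\mathbb R_+\times\mathbb R)\setminus\{0\}.$$

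(iii) The set $T^\infty(P)$ of *tangency values at infinity* consists of the finite limits of $f(x_l)$ along sequences $x_l\in\Lambda^\infty(P)$ with $\|x_l\|\to\infty$.

(iv) The problem has *complexity at most* $L\ge2$ if $\Omega$ and the graph of $f$ are Boolean combinations of sign conditions on at most $L$ integer polynomials, each of degree at most $L$ and with coefficients of at most $L$ bits.

**Definition 2.2** An *atom* is an equation or inequality between terms built from real variables and $0,1,+,-,\times$, or one of the *data atoms*
$$x\in\Omega,\quad f(x)=t,\quad \xi\in\partial f(x),\quad \xi\in N(x;\Omega),\quad x\in\Lambda^\infty(P),\quad t\in T^\infty(P),\tag{2.1}$$
whose arguments are variables.

A *formula* is built from atoms with $\wedge,\vee,\neg,\exists$, with no quantifier under a negation. Its *size* is its number of symbols, a variable counting as one symbol. A *test* is a formula without free variables, and (P) *passes* the test if it is true.

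Tests of size $k$ *determine* a property within a class of problems if any two problems in the class that pass the same tests of size at most $k$ agree on that property.

By repeated squaring, each number $2^m$ with integer $|m|\le2^q$ is defined by a formula of size $O(q)$.

**Example 2.1** A convex problem with a stationary point has a solution. This criterion consists of two tests of constant size: the test for a violation of convexity must fail, and the test for a stationary point must pass. Similarly, two tests express that a given sublevel set is non-empty and lies in a given ball. Their size depends on the descriptions of the level and the radius. By contrast, for problems that are bounded below, the characterization in [15, Theorem 3.2] reads
$$\exists x\in\Omega\ \ \forall\lambda\in T^\infty(P):\quad f(x)\le\lambda,$$
and this sentence is not a test.

We use quantifier elimination in the following form.

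**Lemma 2.1** (See [3, Theorem 14.16]) *Consider a first-order expression over the reals with $\ell$ free variables, quantifier blocks of sizes $k_1,\dots,k_\omega$, and $m$ real polynomials of degree at most $d\ge2$. It is equivalent to a quantifier-free expression with at most $(md)^E$ polynomials of degree at most $(md)^E$, where*
$$E=c_0^{\omega+1}(\ell+1)(k_1+1)\cdots(k_\omega+1)$$
*and $c_0$ is an absolute constant. If the given coefficients are integers of at most $b$ bits, the new ones can be taken to be integers of at most $b(md)^E$ bits.*

The next proposition adds standard size estimates to finiteness properties of the kind used in [18, 22].

**Proposition 2.1** *There is a positive integer $q=O(\log L)$, depending only on $n$ and $L$, such that every problem (P) of complexity at most $L$ has the following properties.*

(i) *The set $A(P):=K(P)\cup T^\infty(P)$ has at most $2^q$ elements, and their mutual distances lie in $[2^{-2^q},2^{2^q})$.*

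(ii) *If $\inf(P)$ is finite, then $\inf(P)=\min A(P)>-2^{2^q}$.*

(iii) *If $\mathcal S(P)$ is bounded, then $\|x\|^2<2^{2^q}$ on $\mathcal S(P)$.*

*Proof* Apply the projection formula [5, Proposition 4 and Corollary 9] to $f$ and to the indicator function of $\Omega$, and take a common refinement of the stratifications. This partitions $\Omega$ into finitely many smooth semi-algebraic manifolds $M$ with the following properties. The function $f|_M$ is smooth. At each $x\in M$, every element of $\partial f(x)$ has tangential component $\nabla(f|_M)(x)$, and $N(x;\Omega)$ is orthogonal to $M$.

Stationary points in $M$ are therefore critical for $f|_M$. Points of $\Lambda^\infty(P)\cap M$ are critical for the map $(f,\|\cdot\|^2)|_M$. By the semi-algebraic Sard theorem [4, Theorem 9.6.2], $K(P)$ is finite, and the image of $\Lambda^\infty(P)$ under $(f,\|\cdot\|^2)$ has dimension at most one. Where its second coordinate is large, this image is a finite union of graphs of semi-algebraic functions of that coordinate. Each such function has a limit in $\mathbb R\cup\{\pm\infty\}$, so $T^\infty(P)$ is finite.

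All elements of $A(P)$ are at least $\inf(P)$. If a solution exists, then $\inf(P)\in K(P)$ by Fermat's rule. If $\inf(P)$ is finite and no solution exists, then $\inf(P)\in T^\infty(P)$ by [15, Theorem 4.1(ii)]. This proves the equality in (ii).

Finally, consider the sets $A(P)$, $A(P)-A(P)$ and $\{\|x\|^2\mid x\in\mathcal S(P)\}$. Each has a first-order definition whose number of variables depends only on $n$. By Lemma 2.1, its boundary points are roots of $L^{O(1)}$ nonzero integer polynomials of degree and bit size $L^{O(1)}$. Counting these roots and applying Cauchy's upper and lower bounds for nonzero roots gives the remaining assertions. □

**Corollary 2.1** *For problems of complexity at most $L$, tests of size $O(\log L)$ determine coercivity and the finiteness of the optimal value.*

*Proof* The optimal value is finite exactly when no feasible point satisfies $f(x)\le-2^{2^q}$. By [15, Theorem 3.1(ii)], coercivity holds exactly when, in addition, the test $\exists t\,(t\in T^\infty(P))$ fails. □

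## 3 Verification of Solution Existence and Compactness

In this section, an algorithm submits tests to an oracle and receives their truth values. Writing a test counts towards the running time, while answering it does not.

The main task is to single out the least element of a finite set without listing the set or the digits of that element.

**Proposition 3.1** *Let $q\ge1$ be an integer. Suppose that a formula $\alpha(x)$ of size $\sigma$ defines a non-empty set $A\subset\mathbb R$ with at most $2^q$ elements, whose mutual distances lie in $[2^{-2^q},2^{2^q})$. There is a randomized algorithm that, given $\alpha$ and $q$, returns a formula whose only solution is $\min A$.*

*This formula and all tests used have size at most $\sigma2^{O(\sqrt q)}$, and their data atoms occur only within copies of $\alpha$. The expected running time is $\sigma^{O(1)}2^{O(\sqrt q)}$.*

*Proof* Put
$$a_*:=\min A,\qquad j:=\lceil\sqrt q\rceil+1,\qquad w:=j+2,\qquad \mathcal R:=\{2^m\mid m\in\mathbb Z,\ -2^q\le m<2^q\}.$$

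*Step 1: Random levels.* Encode $2^m\in\mathcal R$ by the binary digits $b\in\{0,1\}^{q+1}$ of $m+2^q$, so that
$$2^m=2^{-2^q}\prod_{l=0}^q\bigl(1+b_l(2^{2^l}-1)\bigr).$$
For $i=1,\dots,j$, choose independently and uniformly an affine map $\mathbb F_2^{q+1}\to\mathbb F_2^w$. Let $R_i\subset\mathcal R$ correspond to its zeros. The events $\rho\in R_i$, for $\rho\in\mathcal R$, have probability $2^{-w}$ and are pairwise independent. A parity condition has the form $\prod(1-2b_l)=\pm1$, so a formula of size $O(wq)$ defines $R_i$.

For $x\in A$, put $r_0(x):=0$. For $i\ge1$, let $r_i(x)$ be the least $\rho\in R_i$ for which some $y\in A$ satisfies
$$\rho\le y-x<2\rho,\qquad 64\,r_{i-1}(x)\le\rho,\qquad 64\,r_{i-1}(y)\le\rho.\tag{3.1}$$
Put $r_i(x):=\infty$ if there is no such $\rho$.

The relation "$x\in A$ and $r_i(x)\le s$" is defined by a formula $\beta_i(x,s)$. Indeed, $\beta_0$ is $\alpha(x)\wedge s\ge0$, and $\beta_i$ asserts that (3.1) holds for some $y$ and some $\rho\in R_i$ with $\rho\le s$. This uses two copies of $\beta_{i-1}$. Hence $\beta_i$ has size $O(2^i(\sigma+wq))$.

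*Step 2: With probability at least $7/8$, the function $r_j$ is identically infinite.* We construct finite sets $Z_i\subset\mathbb R$, depending only on $R_1,\dots,R_i$, such that every $x\in A$ with $r_i(x)<\infty$ is within distance $16r_i(x)$ of a point of $Z_i$. Start with $Z_0:=A$.

Given $Z_{i-1}$ and $\rho\in\mathcal R$, consider the points $z\in Z_{i-1}$ having a partner $z'\in Z_{i-1}$ with $\rho/2\le z'-z\le3\rho$. Let $Z(\rho)$ be a maximal subset of these points whose mutual distances exceed $8\rho$. Set
$$Z_i:=\bigcup_{\rho\in R_i}Z(\rho).$$
Suppose that $r_i(x)=\rho<\infty$, and take $y$ as in (3.1). There are $z,z'\in Z_{i-1}$ within $\rho/4$ of $x,y$, respectively, and $z'$ is a partner of $z$. Thus $x$ is within $8\rho+\rho/4$ of $Z(\rho)$, as required.

Let $\kappa(\delta)$ be the least number of closed intervals of length $\delta$ covering $Z_{i-1}$. In a minimal cover with $\delta=\rho/4$, the points of $Z(\rho)$ and their chosen partners occupy distinct intervals. The two intervals belonging to each pair fit inside one interval of length $4\rho$. Therefore
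$$|Z(\rho)|\le\kappa(\rho/4)-\kappa(4\rho).$$
Summing over $\rho\in\mathcal R$ and telescoping gives $\sum_\rho|Z(\rho)|\le4|Z_{i-1}|$. Consequently,
$$\mathbb E|Z_j|\le2^q(4\cdot2^{-w})^j=2^{q-j^2}\le1/8.$$
If $Z_j$ is empty, then $r_j$ is identically infinite.

*Step 3: A small set of markers.* For $0\le i<j$ with $r_i(a_*)<\infty$, let $\Sigma_i$ consist of the $\rho\in\mathcal R$ such that $\rho\ge64r_i(a_*)$ and
$$\rho\le y-a_*<2\rho\quad\text{for some }y\in A\text{ with }r_i(y)\le r_i(a_*).$$
This set is independent of $R_{i+1}$. By (3.1), every $\rho\in\Sigma_i\cap R_{i+1}$ satisfies $r_{i+1}(a_*)\le\rho$.

Put $J:=8j2^w$. If $\Sigma_i$ has $J$ elements below $r_{i+1}(a_*)$, then $R_{i+1}$ misses its $J$ smallest elements. By Chebyshev's inequality, this has probability at most $2^w/J=1/(8j)$.

Call the numbers $64r_i(a_*)$, and the elements of $\Sigma_i$ below $64r_{i+1}(a_*)$, *markers*, where $i$ ranges over the indices just considered. An interval $[r,64r)$ contains six powers of two. Together with Step 2, this shows that with probability at least $3/4$,
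$$r_j\equiv\infty\quad\text{and there are at most }j(J+6)\text{ markers}.\tag{3.2}$$

*Step 4: The algorithm.* We maintain a formula $\nu$ that defines a non-empty subset of $A$, starting with $\nu=\alpha$. Its *error* is its largest solution minus $a_*$. The error is positive exactly when the test
$$\exists u,x\,[\nu(u)\wedge\alpha(x)\wedge x<u]$$
passes. We run this test initially and after every change of $\nu$, and stop when it fails. A round consists of two operations.

(a) For $i=1,\dots,j-1$ in turn, find the least $s\in\mathcal R$ for which
$$\exists u\,[\nu(u)\wedge x\le u\wedge\beta_i(x,s)]$$
has a solution $x$, and replace $\nu$ by this formula. If there is no such $s$, keep $\nu$.

(b) Find the largest $\rho\in\mathcal R$ for which
$$\exists u\,[\nu(u)\wedge\alpha(x)\wedge x\le u-\rho]$$
has a solution $x$, and replace $\nu$ by this formula.

Each search takes $O(q)$ tests, by bisection on the exponent. No replacement increases the error. In (b), the previous error lies in $[\rho,2\rho)$, so the new error is less than $\rho$.

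Assume (3.2), and consider a round that starts with error $e$ and ends with error $e'>0$. We claim that $(e',e]$ contains a marker. Let $i<j$ be the largest index with $64r_i(a_*)\le e$, and put
$$D:=\max\{y-a_*\mid y\in A,\ r_i(y)\le r_i(a_*),\ y-a_*\le e\}.$$
After (a), the error is at most $D$. For $i=0$, this holds because $D=e$. For $i\ge1$, the point $a_*$ solves the $i$th system in (a) with $s=r_i(a_*)$, so the selected $s$ is at most $r_i(a_*)$.

If $D<64r_i(a_*)$, then $64r_i(a_*)$ is the required marker. Otherwise, note that $D\ge e'>0$ and choose $\rho\in\mathcal R$ with $\rho\le D<2\rho$. Since $64r_i(a_*)$ is zero or a power of two, we have $\rho\ge64r_i(a_*)$. Thus $\rho\in\Sigma_i$. Moreover, $\rho\le e<64r_{i+1}(a_*)$, so $\rho$ is a marker. Operation (b) gives $e'<\rho$, which proves the claim.

Under (3.2), the algorithm therefore stops within $j(J+6)+1$ rounds. If it has not stopped by then, restart it with new random sets. The expected number of attempts is at most $4/3$, and the stopping test guarantees correctness.

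Each replacement contains only one copy of the previous formula. A round consequently adds $O(2^j(\sigma+wq))$ symbols, and an attempt has $O(j^22^j)$ rounds. The stated bounds follow. □

**Theorem 3.1** *Fix $n$. There is a randomized algorithm that, given $L$ and an oracle for tests about a problem (P) of complexity at most $L$, does the following without error.*

(i) *It decides whether $\mathcal S(P)$ is non-empty.*

(ii) *It decides whether $\mathcal S(P)$ is non-empty and compact.*

(iii) *If $\inf(P)$ is finite, it returns a formula whose only solution is $\inf(P)$.*

*The sizes of all tests and of the returned formula, and the expected running time, are $2^{O(\sqrt{\log L})}$. Parts (i) and (ii) use only the first four data atoms in (2.1).*

*Proof* Take $q$ from Proposition 2.1. Both $K(P)$ and $A(P)$ are defined by formulas of constant size, and the formula for $K(P)$ uses only the first four data atoms.

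(i) Test whether $K(P)$ is empty. If so, there is no solution. Otherwise, Proposition 3.1 gives a formula $\nu$ defining $\min K(P)$. By Fermat's rule, a solution exists exactly when the test
$$\exists u,x,t\,[\nu(u)\wedge x\in\Omega\wedge f(x)=t\wedge t<u]$$
fails.

(ii) Suppose that a solution exists. The solution set is closed. By Proposition 2.1(iii), it is bounded exactly when the test
$$\exists u,x\,[\nu(u)\wedge x\in\Omega\wedge f(x)=u\wedge\|x\|^2\ge2^{2^q}]$$
fails.

(iii) Check finiteness as in Corollary 2.1, and apply Proposition 3.1 to $A(P)$. □

**Example 3.1** The selection procedure also applies to explicit problems of varying dimension. Let $\Omega=\mathbb R^n$, and let $f$ be an integer polynomial of degree $d\ge2$ with coefficients of at most $b$ bits. Its critical values are defined, without data atoms, by
$$\exists x\,[\|\nabla f(x)\|^2+(f(x)-t)^2=0].$$
Let $\sigma$ be the size of this formula. Applying Lemma 2.1 to this finite set and to its difference set, we can take $q=O(n\log d+\log b)$. Attainment thus reduces to ordinary polynomial feasibility problems in expected time $\sigma^{O(1)}2^{O(\sqrt{n\log d+\log b})}$. This bounds the cost of the reduction, and does not include solving the feasibility problems.

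## 4 Sharpness of the Size of the Tests

We construct a function with many narrow valleys, such that removing the deepest one changes the answer to no small test. The positions of the valleys are first described by integer vectors.

Two tuples $(v^1,\dots,v^p)$ and $(\bar v^1,\dots,\bar v^p)$, each consisting of distinct vectors in $\mathbb Z^j$, are called *congruent* if, for all $l\ne l'$, the vectors $v^l-v^{l'}$ and $\bar v^l-\bar v^{l'}$ have their first nonzero entries in the same position and these entries are equal. Finite sets are congruent if they have congruent enumerations. Vectors are ordered lexicographically, with the first coordinate most significant.

Throughout this section, $k=2^s$ with an integer $s\ge1$.

**Lemma 4.1** *There is a set $U\subset\{-k,\dots,k\}^k$, with largest element $0$ and $|U|\le(k^2+1)^{s+1}$, such that every subset of $U$ with at most $k$ elements is congruent to a subset of $U\setminus\{0\}$.*

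*Proof* For $0\le h\le s$, define sets $V_j^h,U_j\subset\mathbb Z^j$. For $j=0$, each consists of the empty vector. For $j\ge1$, put $V_j^s:=\{0\}$ and
$$\begin{aligned}
V_j^h&:=(\{0\}\times V_{j-1}^h)\cup(\{c\in\mathbb Z\mid 0<|c|\le2^h\}\times V_{j-1}^{h+1})\qquad(h<s),\\
U_j&:=(\{0\}\times U_{j-1})\cup(\{-1\}\times V_{j-1}^0).
\end{aligned}$$
Let $U:=U_k$. Its vectors have at most $s+1$ nonzero entries, each of absolute value at most $k/2$, and the first nonzero entry is $-1$. This gives the size bound and shows that $0$ is the largest element.

We claim that a set $X$ with $|X|\le2^{s-h}$ is congruent to a subset of $V_j^h$ whenever $X\subset U_j$, or $X\subset V_j^g$ with $g\le h$. We use induction on $j$. The cases $j=0$, $h=s$ and $X\subset V_j^h$ are immediate.

In the remaining cases, the first coordinates of vectors in $X$ differ by at most $2^h$. Split $X$ into classes according to the first coordinate. Subtract a common integer from these coordinates so that a largest class has first coordinate zero. The tails of each class lie in $U_{j-1}$ or in some $V_{j-1}^{g'}$ with $g'\le h$. By induction, the tails of the largest class have a congruent copy in $V_{j-1}^h$. Every other class has at most $2^{s-h-1}$ elements, so its tails have a congruent copy in $V_{j-1}^{h+1}$. Substituting these copies proves the claim.

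Now let $X\subset U$ have at most $k$ elements. We may assume that $0\in X$. Then some $i\in\{1,\dots,k\}$ is not the position of the first nonzero entry of any vector in $X$. Consider the vectors of $X$ whose first $i-1$ entries vanish. Their $i$th entries also vanish, and their tails lie in $U_{k-i}$. Replace these $i$th entries by $-1$, and replace the tails by a congruent copy in $V_{k-i}^0$. Leave the other vectors unchanged. The resulting set is congruent to $X$ and lies in $U\setminus\{0\}$. □

The next lemma places integer vectors on the real line so that prescribed polynomials cannot distinguish congruent tuples. Put $\mathcal Z:=\{-k,\dots,k\}^{k+1}$. Maps on $\mathcal Z$ act on tuples entry by entry.

**Lemma 4.2** *For $1\le p\le k$, let $Q_p$ be a nonzero real polynomial in $p$ variables of degree at most $\Delta\ge2$. There is a map $a:\mathcal Z\to\mathbb Z$ with the following properties.*

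(i) *All values exceed $4$, and $a(v)-a(v')>4$ whenever $v>v'$.*

(ii) *All values have at most $k^{2s+O(1)}\log\Delta$ bits.*

(iii) *For each tuple $X$ of $p\le k$ distinct vectors in $\mathcal Z$, there is a convex set $\mathcal B(X)\subset\{Q_p\ne0\}$ that contains $a(\bar X)+[-1,1]^p$ for every tuple $\bar X$ in $\mathcal Z$ congruent to $X$.*

*Proof* Order multi-indices by $\gamma\prec\delta$ if $\gamma_i<\delta_i$ at the *last* index where they differ. This is a monomial order. Put
$$H:=\Bigl\{\gamma\in\mathbb Z_+^{k+1}\ \Big|\ \prod_i(\gamma_i+1)\le k\Bigr\}.$$
An element of $H$ has at most $s$ nonzero entries, each less than $k$, so $h:=|H|\le k^{2s}$. Its total degree is less than $k$. Hence $|v^\gamma|\le B:=k^k$ for $v\in\mathcal Z$ and $\gamma\in H$. Put $C:=k!B^k$.

*A basis for each tuple.* For $X=(v^1,\dots,v^p)$, let
$$m_\gamma(X):=((v^1)^\gamma,\dots,(v^p)^\gamma).$$
Call $\gamma$ *standard for $X$* if $m_\gamma(X)$ is not spanned by the $m_\delta(X)$ with $\delta\prec\gamma$. Since $\prec$ is a well-order and polynomials interpolate arbitrary values on $X$, the standard vectors form a basis of $\mathbb R^p$.

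Multiplying a polynomial relation by a monomial shows that multiples of nonstandard monomials are nonstandard. Thus all divisors of a standard monomial are standard. As there are only $p\le k$ standard monomials, their exponents lie in $H$. The basis is integral. By Cramer's rule, a vector with entries bounded by $B$ has coordinates bounded by $C$ in this basis.

Let $\bar X$ be congruent to $X$. Then $\bar v_i^l-v_i^l$ depends only on the first $i-1$ entries of $v^l$. By interpolation, there are polynomials $g_i$ with
$$\bar v_i^l=v_i^l+g_i(v_1^l,\dots,v_{i-1}^l)\qquad\text{for all }l.$$
The leading term of $\prod_i(v_i+g_i)^{\gamma_i}$ is $v^\gamma$. Therefore $m_\gamma(\bar X)-m_\gamma(X)$ is spanned by the standard vectors of $X$ with exponents preceding $\gamma$. For each standard $\delta$, it follows that
$$\text{the $\delta$-coordinate of }m_\gamma(\bar X)\text{ equals }
\begin{cases}0&\text{if }\gamma\prec\delta,\\ 1&\text{if }\gamma=\delta.\end{cases}\tag{4.1}$$

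*Choice of coefficients.* Let $D$ be $\Delta$ times the number of tuples under consideration. Put
$$\tau:=16hD^2,\qquad G:=8\tau C,\qquad e(\gamma):=|\{\delta\in H\mid\delta\succeq\gamma\}|.$$
For each $X$, define the surjective linear map
$$\Phi_X:\mathbb R^H\to\mathbb R^p,\qquad
\Phi_X(\xi):=\sum_{\delta\text{ standard for }X}\xi_\delta G^{e(\delta)}m_\delta(X).$$
The polynomial $R:=\prod_XQ_{|X|}\circ\Phi_X$ is nonzero and has degree at most $D$. Let $\mu>0$ be the maximum of $|R|$ on $[\tau,2\tau]^H$. Markov's inequality for polynomial derivatives bounds each partial derivative of $R$ on this cube by $2D^2\mu/\tau$. Hence $|R|\ge\mu/2$ on a subcube of side $4$ containing a maximizer. We can therefore choose an integer vector $c\in[\tau,2\tau]^H$ such that $R$ has no zero on $c+[-1,1]^H$. Define
$$a(v):=\sum_{\gamma\in H}c_\gamma G^{e(\gamma)}v^\gamma,\qquad
\mathcal B(X):=\Phi_X(c+[-1,1]^H).$$

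*Verification.* The set $\mathcal B(X)$ is convex and contains no zero of $Q_p$. Let $z\in[-1,1]^p$, and let $\delta$ be standard for $X$. By (4.1), the $\delta$-coordinate of $a(\bar X)+z$, divided by $G^{e(\delta)}$, differs from $c_\delta$ by at most
$$2\tau C\sum_{l\ge1}G^{-l}+\frac CG\le\frac{4\tau C+C}{G}<1.$$
This proves (iii).

Suppose that $v>v'$ and that they first differ in position $i$. All monomials preceding the $i$th variable agree at $v$ and $v'$. That variable itself contributes a difference of at least one. Thus
$$a(v)-a(v')\ge G(\tau-8\tau B/G)\ge G(\tau-1)>4.$$
The same estimate with the constant monomial gives $a(v)>4$. This proves (i). Finally, the values have $O(h\log G)$ bits, and $\log G\le k^{O(1)}\log\Delta$. This proves (ii). □

We can now prove the lower bound.

**Theorem 4.1** *There is an absolute constant $c>0$ such that, for every sufficiently large $L$, there are bounded, globally Lipschitz functions $f_0,f_1:\mathbb R^2\to\mathbb R$ whose unconstrained minimization problems $(P_0),(P_1)$ have complexity at most $L$ and satisfy the following.*

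(i) *The problem $(P_0)$ has no solution, and all its stationary values are at least $\inf(P_0)+1$.*

(ii) *The problem $(P_1)$ has exactly one solution, and all its tangency values at infinity are at least $\inf(P_1)+1$.*

(iii) *The two problems pass the same tests of size at most $2^{c\sqrt{\log L}}$.*

*Proof* *Step 1: Functions with valleys.* A *configuration* is a non-empty finite set $A$ of integers greater than $4$, with mutual distances greater than $4$, together with a coloring $\chi:A\to\{0,1\}$. We call its elements *sites*. Put
$$w_0(y):=\frac1{1+y^2},\qquad w_1(y):=\frac{y^2}{1+y^2},$$
and associate with the configuration the bounded Lipschitz function
$$f(x,y):=-\sum_{b\in A}\max\{0,1-|x-b|\}\,\bigl(b-w_{\chi(b)}(y)\bigr).\tag{4.2}$$

We first compute its tangency values. Where $0<|x-b|<1$ for a site $b$, the function is smooth, $|f_x|\ge1$ and $f_y$ is bounded. The tangency equation $yf_x=xf_y$ is therefore impossible for large $|y|$. On the line $x=b$, writing $w=w_{\chi(b)}$, we have
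$$\partial f(b,y)=[-(b-w(y)),\,b-w(y)]\times\{w'(y)\}.$$
For large $|y|$, this set contains $(w'(y)/y)(b,y)$, so $(b,y)$ is a tangency point. At all remaining points $f=0$, and points with large $|x|$ are stationary. Hence
$$T^\infty=\{0\}\cup\{\chi(b)-b\mid b\in A\}.\tag{4.3}$$

Let $b^*:=\max A$. The infimum of $f$ is $-b^*$. If $\chi(b^*)=1$, the unique minimizer is $(b^*,0)$, and (4.3) gives (ii). If $\chi(b^*)=0$, the infimum is not attained. The only stationary point with $|x-b^*|<1$ is then $(b^*,0)$, whose value is $1-b^*$. Outside this strip, $f>1-b^*$. This gives (i).

*Step 2: Removing the data atoms.* Assign a *key* to each data atom. For $t\in T^\infty$, the key is $-t$. For the other atoms, it is the first coordinate of the point at which the atom is evaluated.

Suppose that the key is within distance $1$ of a site $b$. The truth of the atom then depends only on its arguments, on $b$ and on $\chi(b)$. For $T^\infty$, this follows from (4.3). For the other atoms, it holds because only one summand of (4.2) matters near the point. By quantifier elimination, each type of atom and each color give a fixed quantifier-free formula without data atoms, with $b$ as an additional variable, that is equivalent to the atom. If the key is at distance greater than $1$ from every site, the atom is equivalent to a fixed formula in its arguments alone.

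Consider a test of size less than $k$, with its quantifiers moved to the front. A *scenario* for it consists of $p<k$ symbols $b_1,\dots,b_p$, a color for each symbol, and an assignment of each occurrence of a data atom either to one of these symbols or to the label *free*.

Given a scenario, replace the data atoms by the corresponding fixed formulas. Require each assigned key to be within distance $1$ of its symbol. Require each free key to be at distance greater than $1$ from all of $b_1,\dots,b_p$. The resulting condition has size $O(k^2)$. After adding auxiliary variables, it becomes one equation $g(\mathbf b,u)=0$ of degree at most $4$ in $k^{O(1)}$ variables [24, Lemma 1.6]. Here $u$ includes the variables of the test. Put
$$Y(\mathbf b):=\{u\mid g(\mathbf b,u)=0\},\qquad
\mathcal D:=\{\mathbf b\in\mathbb R^p\mid Y(\mathbf b)\ne\emptyset\}.$$

A configuration passes the test exactly when the following holds for some scenario:

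> (∗) There are distinct sites $\mathbf b$ of the prescribed colors and a point $u\in Y(\mathbf b)$ whose free keys are at distance greater than $1$ from all other sites.

*Step 3: The polynomials $Q_p$.* The sets $Y(\mathbf b)$ are closed. A non-empty closed set has a unique nearest point to almost every point of the ambient space. By Fubini's theorem, we can fix a point $o$ whose nearest point in $Y(\mathbf b)$ is unique for almost every $\mathbf b\in\mathcal D$. If $p=0$, we simply require uniqueness when $Y$ is non-empty.

For each free key $z$, put
$$\Gamma_z:=\{(\mathbf b,z(u))\mid u\text{ is a nearest point to }o\text{ in }Y(\mathbf b)\}\subset\mathbb R^{p+1}.$$
This semi-algebraic set has measure zero. The sets $\mathcal D$ and $\Gamma_z$ are defined with at most two quantifier blocks and $k^{O(1)}$ variables. By Lemma 2.1, they have quantifier-free descriptions in which the number and degrees of the polynomials are $2^{k^{O(1)}}$.

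Up to renaming variables, there are $2^{O(k\log k)}$ tests of size less than $k$ and scenarios for them. For $1\le p\le k$, let $Q_p$ be the product of all nonzero polynomials in the descriptions of those sets $\mathcal D$ and $\Gamma_z$ that lie in $\mathbb R^p$. The degrees of the $Q_p$ are bounded by some $\Delta=2^{k^{O(1)}}$. Moreover:

(a) Membership in each $\mathcal D\subset\mathbb R^p$ is constant on every connected subset of $\{Q_p\ne0\}$.

(b) Each $\Gamma_z\subset\mathbb R^{p+1}$ lies in $\{Q_{p+1}=0\}$, since otherwise it would have an interior point.

*Step 4: The two configurations.* Take $U$ from Lemma 4.1, and take $a$ from Lemma 4.2 for these polynomials. Put
$$W_1:=U\times\{0,1\},\qquad W_0:=W_1\setminus\{(0,1)\}.$$
Color each site $a(v)$ by the last coordinate of $v$. Let $f_i$ be the function (4.2) for $A_i:=a(W_i)$. The largest site of $A_i$ is $a(0,i)$ and has color $i$. Step 1 gives (i) and (ii).

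Every tuple of fewer than $k$ distinct vectors in either $W_i$ is congruent to a tuple with the same colors in the other set. One direction is the inclusion $W_0\subset W_1$. For the other, apply Lemma 4.1 to the projection onto $U$, and retain the last coordinates.

Suppose that one configuration passes a test of size less than $k$. Take a scenario and sites $a(X)$ satisfying (∗). Let $\bar X$ be a congruent tuple with the same colors for the other configuration. By Lemma 4.2(iii) and (a), the set $Y(a(\bar X))$ is non-empty. This is immediate if $p=0$. Choose in it a nearest point $u$ to $o$.

Suppose that a free key $z(u)$ were within distance $1$ of a site $a(v)$ with $v\notin\bar X$. By Lemma 4.2(iii), the point $(a(\bar X),z(u))\in\Gamma_z$ would lie in $\mathcal B((\bar X,v))$. But $Q_{p+1}$ has no zero there, which contradicts (b). Thus (∗) holds for the other configuration, and it also passes the test.

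Finally, the graph of $f_i$ is described by $O(|U|)$ integer polynomials of degree at most $3$. By Lemma 4.2(ii), their coefficients have $k^{2s+O(1)}$ bits. Both problems therefore have complexity at most $2^{C_0s^2}$ for an absolute constant $C_0$. Taking $s=\lfloor\sqrt{(\log L)/C_0}\rfloor$ proves (iii). □

Call a formula $\nu(u)$ an *exact dual* of (P) if $\sup\{u\mid\nu(u)\}=\inf(P)$.

**Corollary 4.1** *Fix $n\ge2$, and consider the problems (P) of complexity at most $L$. Each of the following quantities is $2^{\Theta(\sqrt{\log L})}$:*

(i) *the least size of tests that determine whether $\mathcal S(P)$ is non-empty;*

(ii) *the least size of tests that determine whether $\mathcal S(P)$ is non-empty and compact;*

(iii) *the optimal worst-case expected time for deciding either property through tests, with error probability at most $1/3$;*

(iv) *the worst-case size of a smallest exact dual, among problems with finite optimal value.*

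*Proof* The upper bounds follow from Theorem 3.1. For the lower bounds it suffices to treat $n=2$. Indeed, taking $\Omega=\mathbb R^2\times\{0\}$ embeds the examples in any larger fixed dimension and changes the sizes of tests by at most a constant factor.

Theorem 4.1 gives (i) and (ii). With the same random choices, an algorithm behaves identically on $(P_0)$ and $(P_1)$ until it submits a test of size greater than $2^{c\sqrt{\log L}}$. Its acceptance probabilities on the two problems differ by at least $1/3$. It must therefore submit such a test with probability at least $1/3$, which gives (iii).

For (iv), let $\nu$ be an exact dual of $(P_1)$. Consider the tests
$$\exists u,x\,[\nu(u)\wedge f(x)<u],\qquad
\exists u,x\,[\nu(u)\wedge0\in\partial f(x)\wedge f(x)<u+1].$$
The problem $(P_1)$ fails the first and passes the second. If $(P_0)$ did the same, it would have a stationary value below $\inf(P_0)+1$, contrary to Theorem 4.1(i). One of these tests thus distinguishes the problems, and its size exceeds that of $\nu$ by only a constant. □

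**Remark 4.1** Step 2 of the proof of Theorem 4.1 applies to any fixed finite list of additional first-order definable atoms that depend only on the germ of $f$ at a point. Examples are Clarke subgradients, second-order subdifferentials and local minimality. One may also add the asymptotic cone of $\Omega$ and the classical asymptotic function of $f$ [2], which are $\mathbb R^2$ and $0$ in both examples.

The theorem does not cover atoms that already supply a global infimum, such as $\min T^\infty(P)$ or the generalized asymptotic function of [13]. It also depends on counting constants in the size of a test, since a sufficiently long integer separates the two optimal values.

## 5 Conclusions

For locally Lipschitz semi-algebraic problems of complexity at most $L$ in a fixed dimension $n\ge2$, the properties characterized in [15] fall into two groups. Tests of logarithmic size determine coercivity and the finiteness of the optimal value. Solution existence, and non-emptiness together with compactness, require tests of size $2^{\Theta(\sqrt{\log L})}$. A randomized oracle algorithm attains this order, up to the constant in the exponent.

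We do not know the best total cost of a deterministic scheme. We also leave open whether attainment for explicitly given polynomial programs reduces to feasibility in polynomial time. Theorem 4.1 shows that such a reduction cannot follow from a procedure that sees general semi-algebraic data only through tests and bounds on their complexity.
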